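# Global Validity of the Hessian Test and the Generalized Representation Condition for Semi-infinite Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** For quadratic data, a KKT point with a positive semidefinite Lagrangian Hessian is a global solution. Burachik, Yang and Zhou derived augmented Lagrange multipliers for semi-infinite programs from a test of this kind by assuming a generalized representation condition. We determine when the test is valid. Suppose that the data are $C^3$ on $\mathbb R^n$ and that some nonnegative combination of them has a positive definite Hessian everywhere. Then the test yields a global solution and an augmented Lagrange multiplier, for all affine perturbations of the data, if and only if a pointwise condition holds: whenever a nonnegative combination has a positive semidefinite Hessian with a one-dimensional kernel, its third derivative vanishes along that kernel. This is also equivalent to a relaxed representation condition. In a stable version of the test, the error is nearly linear in the third derivative of the Lagrangian along least eigenvectors, and the Lipschitz constant of the Hessian enters only through the square root of a logarithm.

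**Keywords** Semi-infinite programming · Augmented Lagrange multiplier · Generalized representation condition · Global optimality conditions · Hidden convexity

**Mathematics Subject Classification** 90C26 · 90C34 · 90C46

## 1 Introduction

Augmented Lagrangians provide a duality theory for nonconvex problems, see Rockafellar and Wets [1]. The existence of augmented Lagrange multipliers was studied by Shapiro and Sun [2] for cone constraints, and by Rückmann and Shapiro [3] and Burachik et al. [4] for the semi-infinite programming problem (SIP). Dolgopolik [5, 6] unified many such results in a localization principle, which reduces existence to local conditions at the global solutions. That principle does not decide whether a given KKT point is a global solution.

For quadratic data there is a simple sufficient test: the Hessian of the Lagrangian at the KKT point is positive semidefinite. We call this the *Hessian test*. By Gay [7] and Moré and Sorensen [8], it is also necessary for a quadratic objective over a ball. To go beyond quadratic data, Yang [9, 10] introduced the *generalized representation condition*. It asks that the first-order Taylor remainder of a function equal half its Hessian form at some vector $\eta$. Burachik et al. [4, Theorem 4.2] imposed it on the objective and the constraints, with the same $\eta$, to obtain an augmented Lagrange multiplier without assuming global optimality in advance.

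This hypothesis concerns pairs of distant points, and the examples in [4, 9, 10], such as linear fractional functions, are verified by exhibiting $\eta$. We ask: *can the condition be recognized from derivatives at single points, and how much of it does the Hessian test need?* The condition is unaffected by adding affine functions to the data. We therefore compare it with the validity of the test for all such perturbations.

The answer involves one third derivative, taken along the kernel of a positive semidefinite Hessian. Its vanishing is the elementary third-order necessary condition for a local minimum. We show that, when imposed at every point, it is also globally sufficient. For $C^3$ data on $\mathbb R^n$, our results are as follows.

- The Hessian test is valid at a KKT pair if the third derivative of its Lagrangian vanishes along the least eigenvector wherever the least eigenvalue is negative and simple (Theorem 3.1).
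- Suppose that some nonnegative combination of the data has a positive definite Hessian everywhere, as happens when there is a ball constraint. Then the third-order condition for all nonnegative combinations, a relaxed representation condition, and the validity of the test for all affine perturbations are equivalent (Theorem 3.2).
- For one constraint with a positive definite Hessian, the third-order condition characterizes strong duality for all affine perturbations with a compact feasible set and a Slater point (Theorem 3.3). This identifies all $C^3$ objectives to which the theorem of [7, 8] extends in this sense.
- For two functions, or three if $n\ge3$, having a linear combination with an everywhere positive definite Hessian, we characterize the representation condition itself (Theorem 4.1). For arbitrary $C^\infty$ families, we characterize its local form with a smooth normalized $\eta$ (Theorem 4.2).
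- If the third derivative in the first item is at most $\delta$ in absolute value and the Hessian is $M$-Lipschitz, where $0<\delta\le M$, then the test errs by at most $330\,\delta\sqrt{n\ln(eM/\delta)}\,\|x-x^*\|^3$ (Theorem 5.1). The standard bound is $M\|x-x^*\|^3/6$, see Nesterov and Polyak [11].

Our question is a second-order counterpart of the one answered for invexity by Ben-Israel and Mond [12] and Martin [13]. The closest local-to-global results known to us are geometric. Thorbergsson [14] proved that complete embedded Dupin hypersurfaces with constant multiplicities are taut. Wiesendorf [15] recently studied the tautness of smooth Dupin submanifolds through the Morse–Bott property of distance functions. The Dupin condition concerns all principal curvatures. Ours concerns only the least eigenvalue and does not imply the Morse–Bott property. The harmlessness of multiple eigenvalues recalls the work of Warner [16] on conjugate loci. Our proof uses homotopy paths of stationary points, as in Chow et al. [17], and integrates a Hessian determinant, as in the Aleksandrov maximum principle [18].

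Section 2 contains notation and an integral inequality. Section 3 treats the Hessian test, Sect. 4 the representation condition, and Sect. 5 stability. Section 6 lists two open questions.

## 2 Preliminaries

Let $X\subset\mathbb R^n$ be nonempty, open and convex, and let $\Omega$ be a nonempty set. We study

$$
\min_{x\in X} f(x)\quad\text{subject to}\quad g(x,\omega)\le0,\ \ \omega\in\Omega. \tag{SIP}
$$

The functions $f$ and $g(\cdot,\omega)$ are called the *data* and are assumed to be $C^3$. An *affine perturbation* adds an arbitrary affine function to each of them. The norm is Euclidean, $B[x,\rho]$ is a closed ball, $s_+:=\max\{s,0\}$, and $D^3u(x)[v]^3$ is the third derivative of $u$ at $x$ in the direction $v$.

### 2.1 Multipliers and Representations

Let $\mathbb R^{(\Omega)}$ be the space of finitely supported real functions on $\Omega$. Fix an augmenting function $\sigma:\mathbb R^{(\Omega)}\to\mathbb R_+$ with $\sigma(0)=0$. For $\lambda\in\mathbb R^{(\Omega)}$ with support $\Gamma$ and $r\ge0$, the classical and augmented Lagrangians of [4] are

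$$
L_0(x,\lambda):=f(x)+\langle\lambda,g(x,\cdot)\rangle,
$$
$$
L^\Omega(x,\lambda,r):=\inf_{y\in\mathbb R^\Omega}\{f(x)-\langle\lambda,y\rangle+r\sigma(y^\Gamma):\ g(x,\cdot)+y\le0\},
$$

where $y^\Gamma$ equals $y$ on $\Gamma$ and zero elsewhere. From the definition,

$$
L_0(x,\lambda)\le L^\Omega(x,\lambda,r)\ \text{ if }\lambda\ge0,\qquad L^\Omega(x,\lambda,r)\le f(x)\ \text{ if $x$ is feasible}. \tag{1}
$$

One calls $\lambda$ an *augmented Lagrange multiplier* with penalty parameter $r$ if $\inf_xL^\Omega(x,\lambda,r)$ is finite and equals the optimal value of (SIP).

**Definition 2.1** A *KKT pair* $(x^*,\lambda^*)$ consists of a feasible $x^*$ and a nonnegative $\lambda^*\in\mathbb R^{(\Omega)}$ with $\nabla_xL_0(x^*,\lambda^*)=0$ and $\langle\lambda^*,g(x^*,\cdot)\rangle=0$. It is *global with parameter $r$* if $L^\Omega(x,\lambda^*,r)\ge f(x^*)$ for all $x\in X$.

By (1), a KKT pair is global with parameter $r$ exactly when $x^*$ solves (SIP) and $\lambda^*$ is an augmented Lagrange multiplier with that parameter.

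For $x,a\in X$, define

$$
R_u(x,a):=u(x)-u(a)-\nabla u(a)^\top(x-a).
$$

This remainder is linear in $u$ and vanishes for affine $u$. Its gradient in $a$ is $\nabla^2u(a)(a-x)$. For a KKT pair and $u=L_0(\cdot,\lambda^*)$, (1) gives

$$
L^\Omega(x,\lambda^*,r)\ge f(x^*)+R_u(x,x^*),\qquad x\in X,\ r\ge0. \tag{2}
$$

**Definition 2.2** ([4, 9]) A family of functions satisfies the *generalized representation condition* at $a$ on $X$ if, for each $x\in X$, there is $\eta=\eta(x,a)\in\mathbb R^n$ such that

$$
R_u(x,a)=\tfrac12\eta^\top\nabla^2u(a)\eta\quad\text{for every member }u. \tag{3}
$$

The next lemma relaxes (3) to an inequality and replaces $\eta\eta^\top$ by a positive semidefinite matrix.

**Lemma 2.1** *Let $x,a\in X$, and let $\mathcal C$ be a convex cone of $C^2$ functions containing some $h$ with $\nabla^2h(a)\succ0$. The following are equivalent.*

*(i) $R_u(x,a)\ge0$ for every $u\in\mathcal C$ with $\nabla^2u(a)\succeq0$.*

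*(ii) There is $\Sigma\succeq0$ such that $R_u(x,a)\ge\frac12\operatorname{tr}(\nabla^2u(a)\Sigma)$ for all $u\in\mathcal C$.*

*Proof* Clearly (ii) implies (i). Assume (i). Then the set

$$
\mathcal K:=\{\Sigma\succeq0:\ \tfrac12\operatorname{tr}(\nabla^2h(a)\Sigma)\le R_h(x,a)\}
$$

is nonempty, convex and compact. Given $u\in\mathcal C$, let $\theta\ge0$ be least with $\nabla^2(u+\theta h)(a)\succeq0$. By (i), $R_u(x,a)\ge-\theta R_h(x,a)$.

If $\theta=0$, the inequality in (ii) holds for this $u$ with $\Sigma=0$. If $\theta>0$, it holds with $\Sigma=vv^\top$, where $v\in\ker\nabla^2(u+\theta h)(a)$ is scaled so that $\frac12v^\top\nabla^2h(a)v=R_h(x,a)$. Thus each $u$ is served by some $\Sigma\in\mathcal K$.

The minimax theorem, applied to $\mathcal K$ and the convex hull of finitely many members of $\mathcal C$, gives one $\Sigma\in\mathcal K$ serving all these members. Compactness of $\mathcal K$ yields (ii). □

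### 2.2 An Integral Inequality

Let $u,h\in C^3(X)$, with $\nabla^2h\succ0$ on $X$. Fix $z\in X$ and put $p(x):=R_h(x,z)$, which is positive for $x\ne z$. Let $P>0$ be such that $K:=\{x\in X:p(x)\le P\}$ is compact. Define

$$
H(x,t):=\nabla^2(u+th)(x),\qquad \Psi(x,t):=-R_{u+th}(z,x),
$$
$$
\theta(x):=\min\{t\ge0:H(x,t)\succeq0\},\qquad d(x):=\Psi(x,\theta(x)).
$$

Thus $\Psi(x,t)>0$ means that the tangent plane of $u+th$ at $x$ lies above the graph at $z$.

Let $S$ be the set of $x\in K$ such that $\theta(x)>0$ and $H(x,\theta(x))$ has a one-dimensional kernel. For $x\in S$, let $v$ be a unit vector in that kernel. Let $m(x)$ be the product of the nonzero eigenvalues, with $m=1$ if $n=1$, and put

$$
\tau(x):=\frac{|D^3u(x)[v]^3+\theta(x)D^3h(x)[v]^3|}{v^\top\nabla^2h(x)v}.
$$

For $k,b\ge2$ and $x\in K$, set

$$
I(x):=\int_{\theta(x)}^\infty\Big[k\Psi_+^{k-1}(P-p)^b\,p\det H+b\Psi_+^k(P-p)^{b-1}\nabla p^\top(\operatorname{adj}H)\nabla p\Big]dt, \tag{4}
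$$

where adj denotes the adjugate. Both terms are nonnegative, since $H\succ0$ for $t>\theta(x)$. Finally, put

$$
J:=d_+^k(P-p)^b\,m\,|\nabla p^\top v|\,\tau\ \text{ on }S,\qquad J:=0\ \text{ on }K\setminus S.
$$

**Lemma 2.2** *With this notation, $\int_KI\,dx\le\int_KJ\,dx<\infty$.*

*Proof* The function $J$ is measurable and bounded. Consider on $X\times\mathbb R$ the $C^1$ vector field

$$
F:=\big(-(\operatorname{adj}H)\nabla p,\ \det H\big).
$$

It is tangent to the curves along which $\nabla u+t\nabla p$ is constant. The rows of $\operatorname{adj}H$ are divergence-free in $x$, see [19, Sect. 8.1.4], and $\partial_tH=\nabla^2h=\nabla^2p$. Hence

$$
\operatorname{div}F=-\operatorname{tr}\big((\operatorname{adj}H)\nabla^2p\big)+\partial_t\det H=0.
$$

Moreover, $\nabla_x\Psi=H(z-x)$ and $\partial_t\Psi=-R_p(z,x)=p+\nabla p^\top(z-x)$. Therefore $F\cdot\nabla\Psi=p\det H$. For the $C^1$ function $W:=\Psi_+^k(P-p)_+^b$, it follows that $\operatorname{div}(WF)$ is the integrand in (4).

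For all large $t$, the function $u+th$ is convex on the convex set $K$, which contains $z$. So $\Psi\le0$ there, and $W$ has compact support in $X\times[0,\infty)$. The function

$$
\theta(x)=\max\Big\{0,\ \max_{\|w\|=1}\frac{-w^\top\nabla^2u(x)w}{w^\top\nabla^2h(x)w}\Big\}
$$

is locally Lipschitz. The Gauss–Green theorem [20] on its epigraph gives

$$
\int_KI\,dx=-\int_KW\big[\nabla\theta^\top(\operatorname{adj}H)\nabla p+\det H\big]\Big|_{t=\theta(x)}dx. \tag{5}
$$

Almost every $x$ is a point of differentiability of $\theta$. At such a point there are three cases.

If $\theta(x)=0$, then $x$ minimizes $\theta$, so $\nabla\theta(x)=0$. As $\det H\ge0$, the contribution to the right-hand side of (5) is nonpositive.

If $\theta(x)>0$ and $x\notin S$, the kernel of $H$ has dimension at least two. Then $\operatorname{adj}H=0$ and $\det H=0$, so the contribution is zero.

If $x\in S$, then $\det H=0$ and $\operatorname{adj}H=m\,vv^\top$. The nonnegative function $y\mapsto v^\top H(y,\theta(y))v$ vanishes at $x$. Its derivative there in the direction $v$ is therefore zero, which gives $|\nabla\theta^\top v|=\tau$. The contribution is at most $J(x)$. □

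## 3 Third-order Conditions for the Hessian Test

**Definition 3.1** (a) A function $h\in C^3(X)$ is a *regularizer* if $\nabla^2h\succ0$ on $X$ and $h(x)\to\infty$ whenever $x$ tends to a boundary point of $X$. The last requirement is empty for $X=\mathbb R^n$.

(b) A function $w\in C^3(X)$ satisfies the *third-order condition* if

$$
D^3w(x)[v]^3=0\quad\text{whenever }x\in X,\ \nabla^2w(x)\succeq0\ \text{ and }\ \ker\nabla^2w(x)=\mathbb Rv.
$$

For a regularizer, $R_h(\cdot,z)$ extended by $+\infty$ is a closed convex function with a unique minimizer. All its sublevel sets are thus compact subsets of $X$.

**Proposition 3.1** *Let $u\in C^3(X)$ and let $h$ be a regularizer. The following are equivalent.*

*(i) $u+th$ satisfies the third-order condition for every $t>0$.*

*(ii) If $t\ge0$, $a\in X$ and $\nabla^2(u+th)(a)\succeq0$, then $R_{u+th}(z,a)\ge0$ for all $z\in X$.*

*Proof* For $w\in C^3(X)$ and $v\in\ker\nabla^2w(a)$, we have

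$$
R_w(a+sv,a)=\tfrac16s^3D^3w(a)[v]^3+o(s^3). \tag{6}
$$

Taking $s$ of both signs shows that (ii) implies (i).

Assume (i), fix $z\in X$ and $P>0$, and apply Lemma 2.2 with $k=b=2$. Since $\tau=0$ on $S$, we have $\int_KI=0$. The first term of the integrand in (4) is continuous and nonnegative, so it vanishes on the open set where $t>\theta(x)$ and $0<p(x)<P$. Hence $\Psi\le0$ on that set.

Now $P$ is arbitrary, $\Psi(z,t)=0$, and $\Psi$ is continuous. It follows that $\Psi(a,t)\le0$ for all $a\in X$ and $t\ge\theta(a)$. This is (ii). □

**Theorem 3.1** *Let $(x^*,\lambda^*)$ be a KKT pair of* (SIP) *with $\nabla^2_{xx}L_0(x^*,\lambda^*)\succeq0$. Suppose that, for some regularizer $h$, the function $L_0(\cdot,\lambda^*)+th$ satisfies the third-order condition for every $t>0$. Then $x^*$ is a global solution, and $\lambda^*$ is an augmented Lagrange multiplier for every augmenting function and every $r\ge0$.*

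*Proof* Apply Proposition 3.1(ii) with $t=0$ and $a=x^*$, and use (2). □

**Remark 3.1** Take $X=\mathbb R^n$ and $h=\frac12\|\cdot\|^2$. The hypothesis then concerns only the points where the least eigenvalue of $\nabla^2_{xx}L_0(\cdot,\lambda^*)$ is negative and simple. It asks that the third derivative vanish along the corresponding eigenvector. In particular, *the Hessian test is valid if the least eigenvalue is multiple wherever it is negative*.

For the converse, the regularizer has to come from the problem. Let $\mathcal C$ be the cone of finite nonnegative combinations of the data.

**Assumption 3.1** The cone $\mathcal C$ contains a regularizer $h$.

**Theorem 3.2** *Under Assumption 3.1, the following are equivalent.*

*(a) For every affine perturbation of* (SIP)*, each KKT pair with a positive definite Lagrangian Hessian is global with some parameter $r\ge0$.*

*(b) For every affine perturbation of* (SIP)*, each KKT pair with a positive semidefinite Lagrangian Hessian is global with every parameter $r\ge0$.*

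*(c) For all $x,a\in X$ there are $\eta_1,\dots,\eta_n\in\mathbb R^n$ such that every data function $u$ satisfies*

$$
R_u(x,a)\ge\tfrac12\sum_{i=1}^n\eta_i^\top\nabla^2u(a)\eta_i. \tag{7}
$$

*(d) Every member of $\mathcal C$ satisfies the third-order condition.*

*Proof* We compare each statement with the property

$$
u\in\mathcal C,\ \ a\in X,\ \ \nabla^2u(a)\succeq0\quad\Longrightarrow\quad R_u(x,a)\ge0\ \text{ for all }x\in X. \tag{8}
$$

Writing $\Sigma=\sum_i\eta_i\eta_i^\top$ in Lemma 2.1 shows that (c) is equivalent to (8). By (6), property (8) implies (d). Conversely, $u+th\in\mathcal C$ for $u\in\mathcal C$ and $t>0$, so (d) implies (8) by Proposition 3.1.

Affine perturbations change neither Hessians nor remainders. Hence (8) and (2) give (b), which contains (a).

It remains to derive (8) from (a). Let $u$ and $a$ be as in (8), and let $x\ne a$. For small $\varepsilon>0$, the function $u+\varepsilon h+\varepsilon^2f$ has a positive definite Hessian at $a$. It is a positive multiple of $w:=L_0(\cdot,\lambda)$ for some $\lambda\ge0$.

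Add to each $g(\cdot,\omega)$ an affine function that makes it vanish at both $a$ and $x$. Then add to $f$ a linear function that makes the new Lagrangian with multiplier $\lambda$ stationary at $a$. Call the new objective $\tilde f$. For this perturbation, $(a,\lambda)$ is a KKT pair and $x$ is feasible. By (a) and (1),

$$
R_w(x,a)=\tilde f(x)-\tilde f(a)\ge0.
$$

Thus $R_{u+\varepsilon h+\varepsilon^2f}(x,a)\ge0$, and we let $\varepsilon\downarrow0$. □

**Remark 3.2** Statement (d) does not involve $\sigma$. So, under Assumption 3.1, no augmenting function enlarges the class of data for which the test is valid under all affine perturbations. Theorem 4.2 of [4] assumes (3) only at $x^*$, on the feasible set of a discretization, and assumes positivity of the Hessian on a set containing the values of $\eta$. It is not a special case of our results.

**Example 3.1** Let $X=\mathbb R^n$, and let $A$ be a matrix with at most $n-3$ rows. Suppose that one constraint defines a ball, and that each data function is an affine function plus $\varphi(Ax,\frac12\|x\|^2)$ for some convex $\varphi\in C^3$. The Hessian of a member of $\mathcal C$ is a multiple of the identity plus a positive semidefinite matrix of rank at most $n-2$. Its least eigenvalue is multiple, so (d) holds vacuously.

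For $n\ge4$, this class contains the nonconvex constraints $e^{\omega x_1}-\|x\|^2\le0$, $\omega\in[0,1]$. They span an infinite-dimensional space. They cannot satisfy (3) on $X$, since (3) bounds the dimension modulo affine functions by $n(n+1)/2$.

**Example 3.2** Assumption 3.1 cannot be omitted. For $X=\mathbb R$, $f(x)=x^5-5x$ and $g\equiv-1$, statement (d) holds. The KKT pair $(1,0)$ has a positive Hessian, but $f$ is unbounded below.

With a single convex constraint, the test also becomes necessary for optimality.

**Theorem 3.3** *Let* (SIP) *have one constraint $g$, and let $g$ be a regularizer. Call an affine perturbation admissible if its feasible set is compact and contains a Slater point. The following are equivalent.*

*(i) For every admissible perturbation there is $\lambda\ge0$ such that $\inf_XL_0(\cdot,\lambda)$ equals the optimal value.*

*(ii) $f+tg$ satisfies the third-order condition for every $t>0$.*

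*In this case, a point solves an admissible perturbation if and only if it belongs to a KKT pair with a positive semidefinite Lagrangian Hessian.*

*Proof* Assume (ii). The constraint function of an admissible perturbation has a minimizer $z$. It thus equals $p-P$, where $p=R_g(\cdot,z)$ and $P>0$. Let $\tilde f$ be the objective and $K$ the feasible set. By Proposition 3.1, every local minimizer of $\tilde f+tp$, $t\ge0$, is a global minimizer on $X$.

Let $T$ be the set of $t\ge0$ for which $\tilde f+tp$ has a global minimizer lying in $K$. It is closed. It contains all large $t$, because the minimum over $K$ is then attained in the interior. Put $\lambda:=\min T$. If $\lambda=0$, we are done.

Let $\lambda>0$. If no global minimizer of $\tilde f+\lambda p$ lay on $\partial K$, its minimum over $K$ would be smaller than its minimum over $\partial K$. This would persist for some $t\in(0,\lambda)$ and give a local, hence global, minimizer in $K$. That contradicts the choice of $\lambda$. So some global minimizer satisfies $p=P$, which proves (i).

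Assume (i). Let $t>0$ and $\nabla^2(f+tg)(a)\succ0$. Choose a closed ball $U\subset X$ centered at $a$ on which $f+tg$ is convex. For $z\ne a$ close to $a$, the function $p=R_g(\cdot,z)$ exceeds $p(a)$ on $\partial U$. The convex set $\{p\le p(a)\}$ then lies in $U$.

Add a linear function to $f$ so that $\tilde f+tp$ is stationary at $a$. Then $a$ minimizes $\tilde f$ subject to $p-p(a)\le0$, and this perturbation is admissible. By (i), $a$ minimizes $\tilde f+\lambda p$ on $X$ for some $\lambda\geq0$. Since $\nabla p(a)\ne0$, we get $\lambda=t$. Therefore $R_{f+tg}(\cdot,a)\ge0$. Replacing $t$ by $t+\varepsilon$ extends this to positive semidefinite Hessians, and (6) gives (ii).

Finally, by (i), every solution minimizes a Lagrangian on $X$ and satisfies complementarity. So it belongs to a KKT pair that passes the test. The converse is Theorem 3.1. □

## 4 Third-order Conditions for the Generalized Representation

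We now turn to the equality (3). It passes to linear combinations, so the relevant object is the linear span $\mathcal V$ of the data.

**Theorem 4.1** *Suppose that $\mathcal V$ contains a regularizer, and consider the following statements.*

*(i) The data satisfy the generalized representation condition on $X$ at every $a\in X$.*

*(ii) For all $x,a\in X$ there are $\eta_1,\dots,\eta_n$ for which (7) is an equality for every data function.*

*(iii) Every member of $\mathcal V$ satisfies the third-order condition.*

*Then (i) implies (ii), and (ii) is equivalent to (iii). All three are equivalent if the dimension of $\mathcal V$ modulo affine functions is at most two, or if it is three and $n\ge3$.*

*Proof* The first implication is clear. Adjoin the negatives of all data functions as constraints. The cone $\mathcal C$ becomes $\mathcal V$, and Theorem 3.2(c), (d) become (ii), (iii).

Let $u_1,\dots,u_q$ be a basis of $\mathcal V$ modulo affine functions, and put

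$$
Q(\eta):=\big(\tfrac12\eta^\top\nabla^2u_j(a)\eta\big)_{j=1}^q .
$$

The cone $Q(\mathbb R^n)$ is convex for $q\le2$, by Dines [21]. It is convex for $q=3$ and $n\ge3$ whenever some linear combination of the forms is positive definite, by Polyak [22, Theorem 2.1]. The regularizer supplies such a combination. In both cases $\sum_iQ(\eta_i)=Q(\eta)$ for some $\eta$, so (ii) implies (i). □

**Example 4.1** Some restriction on the dimension is needed. On $\mathbb R^3\times\mathbb R$, let $\mathcal V$ consist of the functions

$$
u_\Lambda(w,y):=w^\top\Lambda w+\Lambda_{11}e^y+\tfrac12\Lambda_{22}y^2+\Lambda_{33}e^{-y},
$$

where $\Lambda$ is a symmetric $3\times3$ matrix. The identity matrix gives a regularizer. If $\Lambda\ne0$ and the Hessian is positive semidefinite, then $\Lambda\succeq0$ and $\partial_y^2u_\Lambda>0$. The kernel then consists of $w$-directions, so (iii) holds.

However, (3) at $a=0$ and $x=(0,1)$ would give $\operatorname{diag}(e-2,\frac12,e^{-1})=\xi\xi^\top+s\,\mathrm{Id}$ for some $\xi\in\mathbb R^3$ and $s\ge0$. The right-hand side has a repeated eigenvalue and the left-hand side does not.

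For families of any size, there is an exact local criterion when $\eta$ is required to be smooth. It is a Morse lemma for all the remainders at once.

**Theorem 4.2** *Let the data be $C^\infty$ and let $\bar x\in X$. The following are equivalent.*

*(i) Near $(\bar x,\bar x)$ there is a $C^\infty$ map $\eta$, with $\eta(a,a)=0$ and $D_x\eta(a,a)=\mathrm{Id}$, such that (3) holds for all data functions.*

*(ii) Near $\bar x$ there is a $C^\infty$ field of symmetric bilinear maps $B_a:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ such that every data function $u$ satisfies*

$$
D^3u(a)[v]^3=3\,v^\top\nabla^2u(a)B_a(v,v),\qquad v\in\mathbb R^n. \tag{9}
$$

*Proof* Under (i), we have $\eta(a+v,a)=v+\frac12B_a(v,v)+O(\|v\|^3)$ with $B_a:=D_x^2\eta(a,a)$. Comparing cubic terms in (3) gives (9).

Assume (ii). With $x$ as a parameter, consider the differential equation

$$
\dot a=\eta,\qquad \dot\eta=a-x-\tfrac32B_a(\eta,\eta).
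$$

For a data function $u$, put $E_u(a,\eta):=\frac12\eta^\top\nabla^2u(a)\eta-R_u(x,a)$. Along a solution, (9) gives

$$
\dot E_u=\tfrac12D^3u(a)[\eta]^3+\eta^\top\nabla^2u(a)\big(\dot\eta-(a-x)\big)=0.
$$

The equilibrium $(a,\eta)=(x,0)$ is hyperbolic, with eigenvalues $\pm1$. Its stable subspace is given by $\eta=x-a$. By the stable manifold theorem with parameters [23], its local stable manifold is a graph $\eta=\eta(x,a)$ that is $C^\infty$ in $(x,a)$ near $(\bar x,\bar x)$. Moreover $\eta(x,x)=0$ and $D_a\eta(x,x)=-\mathrm{Id}$, whence $D_x\eta(x,x)=\mathrm{Id}$.

Solutions starting on this graph converge to the equilibrium, where every $E_u$ vanishes. So every $E_u$ vanishes on the graph, which is (3). □

**Remark 4.1** At each point, (9) is a linear system for $B_a$. Linear fractional functions with a common denominator $c^\top x+s$ satisfy it with $B_a(v,v)=-(c^\top v)v/(c^\top a+s)$. The functions $Y\mapsto\operatorname{tr}(CY^{-1})$ of a positive definite matrix $Y$, for all symmetric $C$, satisfy it with $B_Y(V,V)=-VY^{-1}V$.

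## 5 Stability of the Hessian Test

The third-order condition is an equality. We now bound the error of the test when it holds only approximately. Assumption 3.1 is not needed.

**Theorem 5.1** *Let $(x^*,\lambda^*)$ be a KKT pair of* (SIP)*, put $u:=L_0(\cdot,\lambda^*)$, and suppose that $\nabla^2u(x^*)\succeq0$. Let $B[x^*,3\rho]\subset X$ and $0<\delta\le M$. Assume that, on this ball,*

*(i) $\nabla^2u$ is $M$-Lipschitz in the operator norm, and*

*(ii) $|D^3u(x)[v]^3|\le\delta$ whenever the least eigenvalue of $\nabla^2u(x)$ is negative and simple and $v$ is a corresponding unit eigenvector.*

*Then, for all $z\in B[x^*,\rho]$ and $r\ge0$,*

$$
L^\Omega(z,\lambda^*,r)\ge f(x^*)-330\,\delta\sqrt{n\ln(eM/\delta)}\;\|z-x^*\|^3. \tag{10}
$$

*If $z$ is feasible, the same lower bound holds for $f(z)$.*

*Proof* By (1) and (2), it suffices to bound $R_u(z,x^*)$ for $z\ne x^*$. Put $\ell:=\|z-x^*\|$ and replace $u$ by $x\mapsto u(z+\ell x)/(\delta\ell^3)$. This reduces us to the case $z=0$, $\delta=1$, $M\ge1$, in which $x^*$ is a unit vector $a$ and (i), (ii) hold on $K=B[0,2]$.

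Put $\varepsilon:=-R_u(0,a)$. We must show that $\varepsilon\le330\sqrt{n\ln(eM)}$, and we may assume $\varepsilon>4$. We use Lemma 2.2 with $h=p=\frac12\|\cdot\|^2$, $P=2$ and $b=2k+2$, where $k$ is chosen below. Here $\Psi(x,t)=-R_u(0,x)-tp(x)$, and $\tau\le1$ on $S$.

*Step I: absorbing the points where $d$ is large.* Let $x\in S$ with $d=d(x)>0$, and write $t=\theta(x)+s$ with $s\geq0$. Then

$$
\Psi=d-sp,\qquad \det H\ge sm,\qquad \operatorname{adj}H\succeq m\,vv^\top .
$$

We also have $(2-p)^{b-1}\ge\frac12(2-p)^b$ and

$$
\int_0^{d/p}k(d-sp)^{k-1}ps\,ds=\int_0^{d/p}(d-sp)^kds=\frac{d^{k+1}}{(k+1)p}.
$$

Using $p\le2$ and the arithmetic–geometric mean inequality, we obtain

$$
I(x)\ge\frac{m(2-p)^bd^{k+1}}{(k+1)p}\big(1+(k+1)(x^\top v)^2\big)\ge\frac{d}{\sqrt{k+1}}\,J(x).
$$

Thus $J\le I/2$ outside $E:=\{x\in S:0<d(x)<2\sqrt{k+1}\}$. Lemma 2.2 gives

$$
\int_KI\,dx\le2\int_EJ\,dx. \tag{11}
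$$

*Step II: an upper bound.* Put $A:=\nabla^2u(a)\succeq0$ and $u_1(x):=u(x)-\frac12x^\top Ax$. On $K$,

$$
R_u(0,x)=\tfrac12x^\top Ax+R_{u_1}(0,x),\qquad\|\nabla^2u_1(x)\|\le M\|x-a\|\le3M. \tag{12}
$$

Let $\mathcal E:=\{x:x^\top(A+\mathrm{Id})x\le1\}$ and $\Delta:=\det(A+\mathrm{Id})\operatorname{vol}\mathcal E$.

For $x\in E$, we have $R_u(0,x)<0$ and $|R_{u_1}(0,x)|\le6M$. Hence $x^\top Ax\le12M$, and so $E\subset4\sqrt M\,\mathcal E$. Since $\theta\le3M$, we have $H(x,\theta(x))+\mathrm{Id}\preceq7M(A+\mathrm{Id})$. Hence $m\le(7M)^n\det(A+\mathrm{Id})$. With $|x^\top v|\le2$, (11) yields

$$
\int_KI\,dx\le4\,(2\sqrt{k+1})^k\,2^b\,(28M^{3/2})^n\Delta. \tag{13}
$$

*Step III: a lower bound.* Since $R_u(0,a)<0$ and $|R_{u_1}(0,a)|\le M/2$, (12) gives $a^\top Aa\le M$.

Let $x\in a+(2M)^{-1}\mathcal E$ and $t\in[1,2]$. Then $\|x-a\|\le1/(2M)\le\frac12$, so $\frac18\le p\le\frac98$ and $H\succeq\frac12(A+\mathrm{Id})$. In particular, $t>\theta(x)$. The Cauchy–Schwarz inequality for $A$ gives

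$$
\tfrac12x^\top Ax\le\tfrac12a^\top Aa+\tfrac58 .
$$

On the segment from $a$ to $x$, the gradient of $y\mapsto R_{u_1}(0,y)$ is $\nabla^2u_1(y)y$ and has norm at most $\frac34$. Consequently $R_u(0,x)\le-\varepsilon+1$, and $\Psi(x,t)\ge\varepsilon-4$. Keeping only the first term of (4) on this region, we get

$$
\int_KI\,dx\ge\frac k8(\varepsilon-4)^{k-1}\Big(\frac78\Big)^b(4M)^{-n}\Delta. \tag{14}
$$

*Step IV: the choice of $k$.* By (13) and (14),

$$
k(\varepsilon-4)^{k-1}\le32\Big(\frac{16}7\Big)^{2k+2}(2\sqrt{k+1})^k(112M^{5/2})^n.
$$

Take $k:=1+\lceil n\ln(112M^{5/2})\rceil\ge6$. Then

$$
(112M^{5/2})^n\le e^{k-1},\qquad2\sqrt{k+1}\le k,\qquad32(16/7)^4\le4^{k-1}.
$$

It follows that $\varepsilon-4\le8e(16/7)^2\sqrt{k+1}\le114\sqrt{k+1}$. Since $k+1\le8n\ln(eM)$, we conclude that $\varepsilon\le330\sqrt{n\ln(eM)}$. □

**Remark 5.1** The constant 330 has not been optimized. For fixed $n$, the ratio of the error term in (10) to the Taylor bound $M\|z-x^*\|^3/6$ tends to zero as $\delta/M\to0$. The function $u(x)=-\delta x^3/6$ on $\mathbb R$ shows that no bound of this form can have a coefficient below $\delta/6$.

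## 6 Conclusions

When a nonnegative combination of the data is a regularizer, we showed that one pointwise third-order condition decides whether the Hessian test yields global solutions and augmented Lagrange multipliers for all affine perturbations. The part of the generalized representation condition that the test needs is exactly (7).

Two questions remain open. For families of arbitrary size, we characterized the single-vector condition (3) only locally and with a smooth $\eta$. We do not know whether (9), holding on all of $X$ in the presence of a regularizer in $\mathcal V$, implies (3) on all of $X$. We also do not know whether the factor $\sqrt{n\ln(eM/\delta)}$ in (10) can be replaced by a constant.
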